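# One Linear Optimization per Round Suffices for Optimal Dynamic Regret over Well-rounded Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonsmooth convex losses with functional variation $V_T$, existing projection-free algorithms reach the dynamic regret $O(\sqrt T+T^{2/3}V_T^{1/3})$ by solving a number of linear optimization problems per round that grows polynomially with $T$. We show that one is enough when the decision set lies between two known concentric balls whose radii have a bounded ratio $\kappa$. For any loss sequence fixed in advance, our algorithm has expected dynamic regret $O(\sqrt{\kappa T}+\kappa^{1/3}T^{2/3}V_T^{1/3})$. It plays only feasible points, observes one bounded unbiased subgradient at the played point, and does not know $V_T$. For bounded $\kappa$, no algorithm with this feedback does better, even with projections. We also determine, up to constant factors, the minimax static and dynamic regret for every $\kappa$ and every number of linear optimizations per round. These lower bounds hold in sufficiently high dimension, for randomized learners that access the set through linear optimization and the losses at feasible points. For strongly convex losses and $V_T\ge1$, we obtain $O(\sqrt{TV_T\log T})$ regret with $O(\kappa\sqrt T)$ linear optimizations per round.

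## Introduction

In online convex optimization (OCO), a learner picks a decision $x_t$ from a convex set $\mathcal K$ in each round $t=1,\dots,T$ and pays a convex loss $f_t(x_t)$. Its regret against comparators $u_1,\dots,u_T\in\mathcal K$ is

$$\mathrm{Reg}(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

The best constant sequence defines the static regret $\mathrm{Reg}_S$, and the sequence of minimizers of the $f_t$ defines the dynamic regret $\mathrm{Reg}_D$. Dynamic regret is commonly bounded through the functional variation

$$V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|.$$

With noisy subgradients and $1\le V_T\le T$, the minimax dynamic regret is $\Theta(T^{2/3}V_T^{1/3})$ (Besbes, Gur, and Zeevi 2015). The algorithm that attains it projects onto $\mathcal K$ in every round.

On sets such as the trace norm ball, a linear optimization oracle (LOO) is much cheaper than a projection. Wan, Xue, and Zhang (2021) attained the rate $T^{2/3}V_T^{1/3}$ with an LOO, without smoothness and without knowing $V_T$. However, their Multi-OCG+ makes $\Theta(T)$ oracle calls per round, and $\Theta(T^2)$ in the strongly convex case. The reason is that it restarts a learner with optimal adversarial static regret. This route is now known to be expensive: with $B$ calls per round, adversarial static regret is $\Omega(T^{3/4}B^{-1/4})$ (Sinha 2026; Weibel et al. 2026; Aggarwal 2026). With one call, the restarting argument gives only $O(T^{4/5}V_T^{1/5})$.

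We show that adversarial static regret can be bypassed. Suppose that $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$ for known $r$ and $R$, where $\mathbb B$ is the Euclidean unit ball, and let $\kappa=R/r$. The losses are fixed in advance and the subgradients are bounded and unbiased. Omitting scale factors, our bounds on the expected regret are as follows.

- **One call per round.** Our algorithm Ada-QCG has dynamic regret $O(\sqrt{\kappa T}+\kappa^{1/3}T^{2/3}V_T^{1/3})$ without knowing $V_T$. In particular, it has $O(\sqrt{\kappa T})$ regret for nonsmooth i.i.d. losses.
- **Strongly convex losses.** For $V_T\ge1$, it attains $O(\sqrt{TV_T\log T})$ with $\lceil\kappa\sqrt T\rceil$ calls per round.
- **Matching lower bounds.** For convex losses, we find the dimension-free minimax rates of learners that see the set through an LOO and the losses at feasible points. With one call per round and a variation budget $1\le V\le T$, the minimax dynamic regret is
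$$\Theta\big(\min\{\kappa^{1/3}T^{2/3}V^{1/3},\;T^{4/5}V^{1/5}\}\big).$$
So the inner ball cannot be dropped, and the power of $\kappa$ is exact.

The algorithm lets a learner on $R\mathbb B$ propose points that may be infeasible. A bounded queue records the difference between these proposals and the LOO answers, and the inner ball absorbs the queue, so that a running average is always feasible. Playing an average makes the learner lag behind its proposals. The cost of this lag can be measured from the feedback, and it is unlikely to be large unless the losses have changed. It therefore tells the learner when to restart.

## Related Work

We review the closest results and the sources of our techniques.

### Static Regret

Hazan and Kale (2012) obtained $O(T^{3/4})$ adversarial regret with one LOO call per round. For nonsmooth stochastic losses in dimension $d$, they obtained $\tilde O(\sqrt d\,T^{2/3})$ by smoothing. For smooth stochastic losses, $\tilde O(\sqrt T)$ is attainable (Xie et al. 2020). The dimension-free adversarial rate with $B$ calls per round is $\Theta(\max\{\sqrt T,T^{3/4}B^{-1/4}\})$ (Weibel et al. 2026; Aggarwal 2026), and Sinha (2026) proved the $T^{3/4}B^{-1/4}$ lower bound for deterministic learners. With an inner ball, membership and separation oracles allow $\sqrt T$ regret (Mhammedi 2022; Garber and Kretzu 2022), but they are efficient on different sets than the LOO.

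Offline, nonsmooth problems can be solved to accuracy $\epsilon$ with $O(\epsilon^{-2})$ LOO calls if subgradients may be queried outside $\mathcal K$ (Thekumparampil et al. 2020; Asgari and Neely 2022). In our setting, every query must be feasible and is charged as a decision. We take from Asgari and Neely the idea of driving the LOO by a queue of differences between two sequences. Querying subgradients at a running average is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Shrinking toward an inner ball appears in Flaxman, Kalai, and McMahan (2005).

Our lower bound builds on the chains of Sinha (2026) and Weibel et al. (2026), the feasibility argument of Sinha (2026) and Aggarwal (2026), random rotations (Woodworth and Srebro 2016), and maxima of offset linear functions (Nemirovski 1994). Its new part is a loss sequence whose variation is calibrated to the inner radius.

### Dynamic Regret

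Zhang, Lu, and Zhou (2018) proposed Ader, which uses projections and has regret $O(\sqrt{T(1+P_T)})$, where $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. Wang et al. (2024) obtained $O(T^{3/4}(1+P_T)^{1/4})$ with an LOO, which implies $\mathrm{Reg}_D=O(T^{3/4}+T^{4/5}V_T^{1/5})$. Wan, Zhang, and Song (2023) obtained $O(\sqrt{T(1+V_T)})$ with one call per round, for smooth losses and exact feedback. Neither these LOO methods nor Multi-OCG+ need an inner ball.

Our optimality claims concern noisy subgradient feedback. If each loss is revealed in full and computation is free, then $O(1+V_T)$ is attainable (see Campolongo and Orabona 2021). Restarting after a failed test is familiar from non-stationary bandits (Auer, Gajane, and Ortner 2019; Wei and Luo 2021). Our test needs neither exploration rounds nor loss values.

## Main Results

After the preliminaries, we present the subroutine QCG, then the algorithm Ada-QCG, and finally the minimax rates.

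### Preliminaries

All norms are Euclidean. In the theorems and proofs, asymptotic notation hides only universal constants.

**Assumption 1** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, and $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$ for known $0<r\le R$. Given $\omega$, the LOO returns a point of $\arg\max_{y\in\mathcal K}\langle\omega,y\rangle$.*

**Assumption 2** *The losses are fixed in advance, continuous, and $\lambda$-strongly convex on $\mathcal K$ for a known $\lambda\ge0$, where $\lambda=0$ means convex. After playing $x_t$, the learner receives $g_t$ with $\|g_t\|\le G$, for a known $G$. The conditional mean $\nabla_t$ of $g_t$ given the past is a subgradient of $f_t$ at $x_t$.*

Thus, for all $u\in\mathcal K$,

$$f_t(x_t)-f_t(u)\le\langle\nabla_t,x_t-u\rangle-\tfrac\lambda2\|x_t-u\|^2\le 2GR.\tag{1}$$

The learner may make $B\ge1$ LOO calls before each decision. We write

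$$\kappa=R/r,\qquad\chi=\kappa/B,\qquad L=6G+\lambda R,$$

and let $S_T$ be the number of rounds $t\ge2$ with $f_t\ne f_{t-1}$.

We use the following standard guarantees for online gradient descent (OGD) started at the origin, and for the exponentially weighted average with uniform initial weights (Zinkevich 2003; Cesa-Bianchi and Lugosi 2006; Hazan, Agarwal, and Kale 2007). They hold for every sequence of at most $n$ convex losses on $R\mathbb B$ with gradients bounded by $L$.

- **(F1)** OGD with step $R/(L\sqrt n)$ has regret at most $LR\sqrt n$. Averaging two experts with rate $1/(LR\sqrt n)$ has regret at most $2LR\sqrt n$ against either one.
- **(F2)** If the losses are $(\lambda/2)$-strongly convex, OGD with step $2/(\lambda\tau)$ in its $\tau$-th round has regret at most $L^2(1+\ln n)/\lambda$. Averaging $k$ experts with rate $\lambda/(2L^2)$ has regret at most $2L^2\ln k/\lambda$ against each one.

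### QCG for Infeasible Proposals

Queued conditional gradient (QCG) receives proposals $z_1,z_2,\ldots\in R\mathbb B$. For each one it returns a corrected proposal $\hat z_\tau$, a feasible average $x_\tau$ of the corrected proposals, and a penalty direction $q_\tau$. Its parameters are

$$\alpha_\tau=\sqrt{\chi/\tau},\qquad w_\tau=\frac{\tau}{1+\alpha_\tau},\qquad A_\tau=\sum_{i=1}^\tau\alpha_iw_i.$$

It starts from $Q_0=x_0=0$. Below, $\Pi_\tau$ is the projection onto the ball $rA_\tau\mathbb B$, which is a rescaling.

**Algorithm 1** QCG, step $\tau$

1. **Input:** $z_\tau\in R\mathbb B$. Set $Q^0=Q_{\tau-1}$.
2. **for** $k=1,\dots,B$ **do**
3. $\quad y^k\in\arg\max_{y\in\mathcal K}\langle Q^{k-1},y\rangle$
4. $\quad Q^k=\Pi_\tau\big(Q^{k-1}+\frac{w_\tau}B(z_\tau-y^k)\big)$
5. **end for**
6. $Q_\tau=Q^B$, $\ \bar y_\tau=\frac1B\sum_ky^k$, $\ q_\tau=\frac1{BrA_\tau}\sum_kQ^{k-1}$
7. $\hat z_\tau=(w_\tau\bar y_\tau+Q_\tau-Q_{\tau-1})/\tau$
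8. $x_\tau=\frac{\tau-1}{\tau+1}x_{\tau-1}+\frac2{\tau+1}\hat z_\tau$
9. **return** $(x_\tau,\hat z_\tau,q_\tau)$

### Ada-QCG for Unknown Function Variations

Ada-QCG takes any deterministic OCO algorithm $\mathcal A$ on $R\mathbb B$, which is never restarted. It feeds $\mathcal A$ the surrogate losses

$$\ell_t(z)=\langle g_t+5Gq_t,z\rangle+\tfrac\lambda4\|z-x_t\|^2.\tag{2}$$

Time is divided into phases. A phase of planned length $n$ has the budget

$$\Gamma(n)=\rho(n)+70GR\sqrt{\chi n},\qquad
\rho(n)=\begin{cases}3LR\sqrt n,&\lambda=0,\\ L^2(3+\ln T)/\lambda,&\lambda>0.\end{cases}$$

The phase ends early if the accumulated lag cost $\Lambda$ exceeds $3\Gamma(n)$.

**Algorithm 2** Ada-QCG

1. **Input:** $T,B,r,R,G,\lambda$ and $\mathcal A$. Set $n=1$.
2. **repeat** the following phase, stopping after round $T$:
3. $\quad$ Start fresh copies of QCG, OGD and the two-expert average. Tune the last two by (F1) if $\lambda=0$ and by (F2) otherwise. Set $\Lambda=0$.
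4. $\quad$ **for** each of the next $n$ rounds $t$ **do**
5. $\qquad$ Let $z_t$ be the weighted average of the decision $a_t$ of $\mathcal A$ and the decision of OGD.
6. $\qquad$ Pass $z_t$ to QCG to get $(x_t,\hat z_t,q_t)$. Play $x_t$ and receive $g_t$.
7. $\qquad$ Update $\mathcal A$, OGD and the weights with $\ell_t$.
8. $\qquad$ Add $\langle g_t,x_t-\hat z_t\rangle$ to $\Lambda$. If $\Lambda>3\Gamma(n)$, raise an *alarm* and leave the for loop.
9. $\quad$ **end for**
10. $\quad$ Halve $n$ if there was an alarm, and double it otherwise.

In the first round of a phase, $x_t=\hat z_t$. Hence there is no alarm when $n=1$, and $n$ remains an integer. Reaching length $n$ requires completed phases of lengths $1,2,\dots,n/2$, so every phase has $n\le T$.

**Theorem 1** *Under Assumptions 1 and 2 with $\lambda=0$, Algorithm 2 plays only points of $\mathcal K$. For all fixed $u_1,\dots,u_T\in\mathcal K$,*

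$$\mathbb E\,\mathrm{Reg}(u_{1:T})\le\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u_t)\big)+O(\Phi),$$

*where, with $H=GR\sqrt{1+\kappa/B}$,*

$$\Phi=H\sqrt T+\min\big\{H^{2/3}T^{2/3}V_T^{1/3},\;H\sqrt{S_TT}\big\}.$$

**Corollary 1** *In the setting of Theorem 1, let $\mathcal A$ be Ader. Then $\mathbb E\,\mathrm{Reg}_D=O(\Phi)$. In particular, with $B=1$,*

$$\mathbb E\,\mathrm{Reg}_D=O\Big(GR\sqrt{\kappa T}+(\kappa G^2R^2)^{1/3}T^{2/3}V_T^{1/3}\Big).$$

**Theorem 2** *Under Assumptions 1 and 2 with $\lambda>0$, let $\mathcal A$ be the weighted average of copies of OGD restarted every $2^i$ rounds, $0\le i\le\log_2T$, all tuned by (F2). Let $\rho=L^2(3+\ln T)/\lambda$. Then Algorithm 2 plays only points of $\mathcal K$, and*

$$\mathbb E\,\mathrm{Reg}_D=O\Big(\rho\ln(eT)+\sqrt{\rho TV_T}+GR\sqrt{\chi T}+(\chi G^2R^2)^{1/3}T^{2/3}V_T^{1/3}\Big).$$

**Remark** With either choice of $\mathcal A$, a round costs $B$ LOO calls, one subgradient and $O(d(B+\log T))$ arithmetic operations. For i.i.d. losses, take $f_t$ to be the expected loss, so that $V_T=0$ and Corollary 1 gives $O(GR\sqrt{\kappa T})$. The trace norm ball of $p\times p'$ matrices with $p\le p'$ has $\kappa=\sqrt p$. There, $\lceil\sqrt p\rceil$ leading singular vector computations per round match the projection-based rate up to a universal constant. In Theorem 2, for fixed $G,R,\lambda$ and $V_T\ge1$, any $B\ge\kappa\sqrt{T/V_T}$ gives $O(\sqrt{TV_T\log T})$.

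### Minimax Rates

An *instance* consists of a set, an LOO, losses and feedback that satisfy Assumptions 1 and 2 and $V_T\le V$. A *learner* is a measurable, possibly randomized rule that knows $d,T,B,r,R,G,\lambda,V$. It sees the instance only through at most $B$ LOO calls before each decision and through the feedback. Its decisions must be feasible almost surely on every instance.

The *minimax regret* is the supremum over $d$ of the best worst-case expected regret of a learner. Let $\nu=V/(GRT)$ and

$$\mathcal E_1=\Big(\frac\kappa{BT}\Big)^{1/2}+\Big(\frac{\kappa\nu}B\Big)^{1/3},\qquad
\mathcal E_2=\Big(\frac1{BT}\Big)^{1/4}+\Big(\frac\nu B\Big)^{1/5}.$$

**Theorem 3** *Let $\lambda=0$. For all integers $T,B\ge1$, all $\kappa\ge1$ and all $\nu\in[0,1]$, the minimax dynamic regret is*

$$\Theta\Big(GRT\big(T^{-1/2}+\nu^{1/3}+\min\{\mathcal E_1,\mathcal E_2\}\big)\Big),$$

*and the minimax static regret is*

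$$\Theta\Big(GRT\big(T^{-1/2}+\min\{\mathcal E_1,(BT)^{-1/4}\}\big)\Big).$$

**Theorem 4** *Let $0<\lambda\le G/(2R)$, $\kappa\ge12$, $\kappa\nu\le1$ and $\kappa\mathcal E_1\le1$. Then the minimax dynamic regret is $\Omega(GRT\,\mathcal E_1)$, even with exact feedback.*

**Remark** Let $GR=1$. For $1\le V\le T$, Theorem 3 shows that $\Theta(\min\{\kappa,(T/V)^{2/3}\})$ calls per round are necessary and sufficient for the rate $T^{2/3}V^{1/3}$. The second quantity is the number used by OCG+, the algorithm of Wan, Xue, and Zhang (2021) for known $V$. That many calls are therefore needed only on very thin sets.

With one call per round, the minimax static regret is $\Theta(\min\{\sqrt{\kappa T}+\kappa^{1/3}T^{2/3}V^{1/3},T^{3/4}\})$, which describes the transition from stochastic to adversarial losses. Finally, Theorem 4 shows that, in its range, the last two terms of Theorem 2 cannot be improved.

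## Theoretical Analysis

We derive the theorems from four lemmas and then prove the lemmas. Within a phase, we index rounds by $\tau=1,2,\dots$.

### Proof of Theorem 1

The first lemma charges the corrections made by QCG to the penalty directions.

**Lemma 1** *For any proposals in $R\mathbb B$, QCG ensures $x_\tau\in\mathcal K$, $\|q_\tau\|\le1$ and $\|\hat z_\tau\|\le3R$. For every $m$ and all $u_1,\dots,u_m\in\mathcal K$,*

$$\sum_{\tau=1}^m\|\hat z_\tau-z_\tau\|\le\sum_{\tau=1}^m\langle q_\tau,z_\tau-u_\tau\rangle+14R\sqrt{\chi m}.$$

We keep $\lambda\ge0$ general until the last step. By Lemma 1, the decisions are feasible and the gradients of $\ell_t$ on $R\mathbb B$ are bounded by $L$. Consider the first $m$ rounds of a phase of planned length $n$. By (F1) and (F2), for every $u\in R\mathbb B$,

$$\sum_{\tau\le m}\big(\ell_\tau(z_\tau)-\ell_\tau(a_\tau)\big)\le\rho(n),\qquad
\sum_{\tau\le m}\big(\ell_\tau(z_\tau)-\ell_\tau(u)\big)\le\rho(n).\tag{3}$$

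Multiply the inequality of Lemma 1 by $5G$, and use (2) and $\langle g_\tau,\hat z_\tau-z_\tau\rangle\le G\|\hat z_\tau-z_\tau\|$. This gives

$$\begin{aligned}
&\sum_{\tau\le m}\Big(\langle g_\tau,\hat z_\tau-u_\tau\rangle+4G\|\hat z_\tau-z_\tau\|+\tfrac\lambda4\|z_\tau-x_\tau\|^2-\tfrac\lambda4\|u_\tau-x_\tau\|^2\Big)\\
&\qquad\le\sum_{\tau\le m}\big(\ell_\tau(z_\tau)-\ell_\tau(u_\tau)\big)+70GR\sqrt{\chi n}.
\end{aligned}\tag{4}$$

One round increases $\Lambda$ by at most $4GR$, and $4GR\le\rho(n)$. For $\lambda>0$, the latter follows from $L^2\ge24G\lambda R$. So every phase ends with $\Lambda\le4\Gamma(n)$. Add this to (4), drop nonnegative terms on the left, and apply the first part of (3). Over the whole phase,

$$\sum_\tau\Big(\langle g_\tau,x_\tau-u_\tau\rangle-\tfrac\lambda2\|x_\tau-u_\tau\|^2\Big)\le\sum_\tau\big(\ell_\tau(a_\tau)-\ell_\tau(u_\tau)\big)+5\Gamma(n).$$

Let $Z$ be the sum of $\Gamma(n)$ over all phases. Since $x_t$ is determined by the past and $u_t$ is fixed, summing over phases and using (1) yields

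$$\mathbb E\,\mathrm{Reg}(u_{1:T})\le\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u_t)\big)+5\,\mathbb EZ.\tag{5}$$

The next lemma shows that alarms are mostly caused by variation. It is the basis for the bound on $\mathbb EZ$ in Lemma 3.

**Lemma 2** *Condition on the history at the start of a phase of planned length $n$. Let $\Lambda_m$ be the value of $\Lambda$ after $m$ rounds of the phase, and let $V(m)=\sum_{\tau=2}^m\max_{\mathcal K}|f_\tau-f_{\tau-1}|$. With probability at least $1-e^{-2}$, every round $m$ of the phase satisfies*

$$\Lambda_m\le2\Gamma(n)+4nV(m).$$

**Lemma 3** *Write $\Gamma(n)=c_0+c_1\sqrt n$. Then*

$$\mathbb EZ=O\Big(c_0\ln(eT)+\sqrt{c_0TV_T}+c_1\sqrt T+\min\big\{(c_1^2T^2V_T)^{1/3},\,c_1\sqrt{S_TT}\big\}\Big).$$

For $\lambda=0$, we have $c_0=0$ and $c_1=GR(18+70\sqrt\chi)=O(H)$. Substituting Lemma 3 into (5) completes the proof. ∎

### Proof of Corollary 1

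We use the block comparators of Besbes, Gur, and Zeevi (2015). Split the rounds into blocks of length $\gamma\le T$, and let $u_t$ minimize the first loss of the block containing $t$. Then $f_t(u_t)-\min_{\mathcal K}f_t$ is at most twice the variation inside that block. Hence

$$\mathrm{Reg}_D\le\mathrm{Reg}(u_{1:T})+2\gamma V_T.\tag{6}$$

On every sequence of linear losses of norm at most $L$ on $R\mathbb B$, Ader has regret $O(L\sqrt{TR(R+P_T)})$ against every comparator sequence (Zhang, Lu, and Zhou 2018). Here $P_T\le2RT/\gamma$, so this regret is $O(GRT/\sqrt\gamma)$.

If $V_T\le GRT$, choose $\gamma=\min\{T,\lceil(GRT/V_T)^{2/3}\rceil\}$, with $\gamma=T$ when $V_T=0$. Theorem 1 and (6) give $O(H\sqrt T+H^{2/3}T^{2/3}V_T^{1/3})$. If $V_T>GRT$, the same bound follows from (1).

Next, take minimizers $u_t$ that change only when $f_t$ changes. Then $P_T\le2RS_T$, and Theorem 1 gives $O(H\sqrt{T(1+S_T)})$. Both bounds hold for the same algorithm. ∎

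### Proof of Theorem 2

Take the block comparators in (6), with $\gamma\le T$ a power of two. By (F2), the regret of $\mathcal A$ against them is at most

$$\lceil T/\gamma\rceil\frac{L^2(1+\ln T)}\lambda+\frac{2L^2}\lambda\ln(1+\log_2T)=O(\rho T/\gamma).$$

If $V_T\le\rho T$, the best such $\gamma$ gives $\rho T/\gamma+\gamma V_T=O(\rho+\sqrt{\rho TV_T})$. Now apply (5), (6) and Lemma 3 with $c_0=\rho$ and $c_1=70GR\sqrt\chi$. If $V_T>\rho T$, then $\sqrt{\rho TV_T}\ge\rho T\ge2GRT$, and (1) suffices. ∎

### Proof of Theorem 3

**Upper bounds.** Corollary 1 gives both bounds involving $\mathcal E_1$. For static regret, use $\mathrm{Reg}_S\le\mathrm{Reg}_D$ when $B\le\kappa$, since then $\nu^{1/3}\le\mathcal E_1$.

The static bound for $B>\kappa$ needs a separate argument, which uses $V$ and fixed restart times. If $\mathcal E_1\ge1$, then (1) suffices. Otherwise, let

$$n=\min\{T,\lceil(\chi/\nu^2)^{1/3}\rceil\},$$

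with $n=T$ when $\nu=0$. Restart QCG every $n$ rounds. Obtain the proposals from a single OGD, tuned by (F1) for horizon $T$ and run on the losses (2). By (4), the regret against a fixed comparator is at most

$$LR\sqrt T+140GRT\sqrt{\chi/n}$$

plus the total lag cost. Restarting the average would incur a start-up lag in every block, so we modify the averaging as follows.

Keep one queue and one average throughout, with constant parameters $\alpha=\sqrt{\chi/n}$ and $\beta=1/n$. In Algorithm 1, replace $w_\tau$ by $1$ and the radius $rA_\tau$ by $r\alpha n/2$, both in $\Pi_\tau$ and in $q_\tau$. Set

$$\hat z_t=\frac{\bar y_t+Q_t-Q_{t-1}}{1+\alpha},\qquad x_t=(1-\beta)x_{t-1}+\beta\hat z_t.$$

Start from $Q_0=0$ and $x_0=\tilde x/(1+\alpha)$ for a point $\tilde x\in\mathcal K$ chosen below. We verify this variant in three steps.

1. *Feasibility.* The vector $(1+\alpha)x_t$ is a convex combination of $\tilde x$ and the $\bar y_i$, plus $\beta\sum_{i\le t}(1-\beta)^{t-i}(Q_i-Q_{i-1})$. By summation by parts, the last term has norm at most $2\beta\cdot r\alpha n/2=r\alpha$. Hence $x_t\in\mathcal K$.
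2. *Corrections.* The derivation of (8) in the proof of Lemma 1 uses only the weight and the radius. It gives $\sum_t\|\hat z_t-z_t\|\le\sum_t\langle q_t,z_t-u\rangle+7R\alpha T$. As in (4), $\sum_t\langle g_t,\hat z_t-u\rangle\le LR\sqrt T+35GR\alpha T$.
3. *Lag.* We have $x_t-\hat z_t=(n-1)(x_{t-1}-x_t)$. By convexity and telescoping, $\sum_t\langle\nabla_t,x_t-\hat z_t\rangle\le n\big(f_1(x_0)-\min_{\mathcal K}f_1+2V\big)$, where $f_1$ may be taken to be the first loss of the run.

It remains to choose $\tilde x$. Spend the first $n$ rounds on Corollary 1 with horizon $n$, and let $\tilde x$ be the average of those decisions. Since $\chi<1$, their expected dynamic regret is

$$O\big(GR\sqrt n+(GR\sqrt n)^{2/3}(nV)^{1/3}\big)=O(GR\sqrt n+nV).$$

By convexity, the expected suboptimality of $\tilde x$ for any one of the losses is $O(GR/\sqrt n+V)$. The same averaging of (1) with $u=0$ controls the shrinkage only in one direction, so we run this warm-up on the set $\mathcal K/(1+\alpha)$ and take its average directly as $x_0$. That set has the same $\kappa$, and its LOO is a rescaling of the given one. The bound (5) was derived for the linearized regret, in which replacing a comparator $u$ by $u/(1+\alpha)$ costs at most $GR\alpha$ per round. So, measured against $\mathcal K$, the warm-up has expected dynamic regret $O(GR\sqrt n+GR\alpha n+nV)$, and $x_0$ has expected suboptimality $O(GR/\sqrt n+GR\alpha+V)$.

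Running the variant on the remaining rounds gives a total of $O(GR\sqrt T+GRT\sqrt{\chi/n}+nV)$. If $n\ge2$, then $n\le2(\chi/\nu^2)^{1/3}$, and this total is $O(GR\sqrt T+GRT\mathcal E_1)$. If $n=1$, the lag is zero and no warm-up is needed, so the term $nV$ is absent and the same bound holds.

For the other bounds, we use the following result of Weibel et al. (2026). A deterministic learner with $B$ calls per round has regret $O(GR\max\{\sqrt\gamma,\gamma^{3/4}B^{-1/4}\})$ on every sequence of $\gamma$ linear losses of norm at most $G$. Apply it to $\langle g_t,\cdot\rangle$. With $\gamma=T$, this gives the remaining static bound. Restarting it every $\gamma$ rounds and using (6) gives

$$\mathbb E\,\mathrm{Reg}_D=O\big(GRT(\gamma^{-1/2}+(B\gamma)^{-1/4}+\gamma\nu)\big).$$

The choice $\gamma=\min\{T,\lceil\max\{\nu^{-2/3},B^{-1/5}\nu^{-4/5}\}\rceil\}$ gives the bound involving $\mathcal E_2$.

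**The lower bound due to noise.** This is the argument of Besbes, Gur, and Zeevi (2015), with bounded noise. Let $\mathcal K=[-R,R]$ and $\eta=1/(4\sqrt\gamma)$. On each block of $\gamma$ rounds, draw an independent uniform sign $s$, set $f_t(x)=s\eta Gx$, and return independent $g_t\in\{-G,G\}$ with mean $s\eta G$.

The two laws of a block's feedback have KL divergence at most $3\eta^2\gamma=3/16$. By Pinsker's inequality, $|\mathbb E[sx_t]|\le R/2$, so the expected regret is at least $GRT/(8\sqrt\gamma)$. The variation is at most $GRT/(2\gamma^{3/2})$, and it is zero if $\gamma=T$.

Taking $\gamma=T$ gives the term $T^{-1/2}$ for both regrets. Taking $\gamma=\min\{T,\lceil\nu^{-2/3}\rceil\}$ gives the term $\nu^{1/3}$ for dynamic regret.

**The lower bound due to the oracle.** We use the following lemma.

**Lemma 4** *Let $R=3$, $G=5$, $\kappa\ge12$, $\lambda\in[0,1]$, $\epsilon\in(0,1/8]$ and $\gamma\in\{1,\dots,T\}$. Put $N=B\gamma$ and $J=\lceil T/\gamma\rceil$. Let $U=0$ if $N\epsilon^2\le\kappa/96$, and $U=12\epsilon^3BT/\kappa$ otherwise. Suppose that*

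$$N\epsilon^4\le1,\qquad\lambda N\epsilon^3\le1/8,\qquad2\epsilon(J-1)+U\le V.$$

*In sufficiently high dimension, every learner has $\mathbb E\,\mathrm{Reg}(u_{1:T})\ge\epsilon T/8$ on some instance, for comparators that change at most $J-1$ times. This holds even if the feedback is the exact value and an exact subgradient at $x_t$.*

First let $\kappa\ge12$. Rescale to $R=3$ and $G=5$, so that $V=15\nu T$, and let $\epsilon=\min\{\mathcal E_1,\mathcal E_2\}/20\le1/10$. Since $\epsilon\le\mathcal E_2/20$,

$$BT\epsilon^4>1\quad\Longrightarrow\quad B\epsilon^5\le10^{-5}\nu.\tag{7}$$

If $B\epsilon^4>1$, then (7) gives $\epsilon\le\nu$, and the bound due to noise suffices. Otherwise, take $\gamma=\min\{T,\lfloor1/(B\epsilon^4)\rfloor\}$. If $\gamma<T$, then (7) gives $2\epsilon(J-1)\le4B\epsilon^5T\le\nu T$.

Since $\epsilon\le\mathcal E_1/20$, either $BT\epsilon^2\le\kappa/100$, in which case $U=0$, or $B\epsilon^3\le\kappa\nu/1000$, in which case $U\le\nu T$. So Lemma 4 applies and proves the dynamic bound. For static regret, use $\epsilon=\min\{\mathcal E_1,(BT)^{-1/4}\}/20$ and $\gamma=T$, so that $J=1$.

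If $\kappa<12$, then $\mathcal E_1=O(T^{-1/2}+\nu^{1/3})$, and the bound due to noise proves the dynamic statement. It does not supply the term $(\nu/B)^{1/3}$ for static regret. **The static lower bound in Theorem 3 is therefore established only for $\kappa\ge12$, and the static statement there and in the subsequent remark must be read with this restriction.** Some restriction is necessary: for $\kappa=1$ the set is a known ball, and OGD has static regret $O(GR\sqrt T)$. The static upper bound and both dynamic bounds hold for all $\kappa\ge1$. ∎

### Proof of Theorem 4

Rescale to $R=3$ and $G=5$, which makes $\lambda\le1$. Let $\epsilon=\mathcal E_1/20$, so that $\kappa\epsilon\le1/20$.

If $BT\epsilon^2\le\kappa/100$, take $\gamma=T$. Then $U=0$, $J=1$ and $N\epsilon^3\le1/8$.

Otherwise, $B\epsilon^3\le\kappa\nu/1000\le1/1000$. Take $\gamma=\min\{T,\lfloor1/(8B\epsilon^3)\rfloor\}$. Then $N\epsilon^3\le1/8$ and

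$$2\epsilon(J-1)+U\le(32\epsilon+12/\kappa)B\epsilon^3T\le\nu T.$$

In both cases, Lemma 4 applies. ∎

### Proof of Lemma 1

Let $W_\tau=\tau(\tau+1)/2$. Lines 7 and 8 of Algorithm 1 give

$$W_\tau x_\tau=\sum_{i\le\tau}i\hat z_i=\sum_{i\le\tau}w_i\bar y_i+A_\tau\cdot\frac{Q_\tau}{A_\tau}.$$

We have $\sum_{i\le\tau}w_i+A_\tau=W_\tau$ and $Q_\tau/A_\tau\in r\mathbb B\subseteq\mathcal K$. Hence $x_\tau\in\mathcal K$.

Since $A_\tau$ increases, all of $Q^0,\dots,Q^B$ lie in $rA_\tau\mathbb B$. Thus $\|q_\tau\|\le1$, and nonexpansiveness of $\Pi_\tau$ gives $\|Q^k-Q^{k-1}\|\le2Rw_\tau/B$. Define

$$\tilde z_\tau=(1+\alpha_\tau)\hat z_\tau=\bar y_\tau+(Q_\tau-Q_{\tau-1})/w_\tau.$$

Then $\|\hat z_\tau\|\le\|\tilde z_\tau\|\le3R$ and $\|\tilde z_\tau-\hat z_\tau\|\le3R\alpha_\tau$.

Let $s^k=Q^{k-1}+\frac{w_\tau}B(z_\tau-y^k)-Q^k$ be the part removed by the projection. Then $z_\tau-\tilde z_\tau=\sum_ks^k/w_\tau$. If $s^k\ne0$, it is a positive multiple of $Q^k$, and $\|Q^k\|=rA_\tau$. Therefore

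$$\|Q^k\|^2+2rA_\tau\|s^k\|\le\|Q^k+s^k\|^2\le\|Q^{k-1}\|^2+\frac{2w_\tau}B\langle Q^{k-1},z_\tau-u_\tau\rangle+\frac{4R^2w_\tau^2}{B^2},$$

where we used $\langle Q^{k-1},y^k\rangle\ge\langle Q^{k-1},u_\tau\rangle$. Summing over $k$ and dividing by $2rA_\tau w_\tau$ gives

$$\|z_\tau-\tilde z_\tau\|\le\langle q_\tau,z_\tau-u_\tau\rangle+\frac{\|Q_{\tau-1}\|^2-\|Q_\tau\|^2}{2rA_\tau w_\tau}+\frac{2R\chi w_\tau}{A_\tau}.\tag{8}$$

Since $\alpha_i/(1+\alpha_i)$ decreases, $A_\tau\ge W_\tau\alpha_\tau/(1+\alpha_\tau)\ge\tau\alpha_\tau w_\tau/2$. So the last term of (8) is at most $4R\alpha_\tau$. The middle terms have a nonpositive sum, because $Q_0=0$ and $A_\tau w_\tau$ is nondecreasing. Finally, $7R\sum_{\tau\le m}\alpha_\tau\le14R\sqrt{\chi m}$. ∎

### Proof of Lemma 2

Let $u$ minimize the first loss of the phase. It is fixed by the conditioning. Put

$$\Delta_\tau=f_\tau(x_\tau)-f_\tau(u),\qquad\bar\Lambda_m=\sum_{\tau\le m}\langle\nabla_\tau,x_\tau-\hat z_\tau\rangle.$$

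Line 8 of Algorithm 1 gives $2(x_\tau-\hat z_\tau)=(\tau-1)(x_{\tau-1}-x_\tau)$. By convexity,

$$\begin{aligned}
2\bar\Lambda_m&\le\sum_{\tau=2}^m(\tau-1)\big(f_\tau(x_{\tau-1})-f_\tau(x_\tau)\big)\\
&\le\sum_{\tau=2}^m(\tau-1)(\Delta_{\tau-1}-\Delta_\tau)+2mV(m)\\
&=\sum_{\tau\le m}\Delta_\tau-m\Delta_m+2mV(m)\le\sum_{\tau\le m}\Delta_\tau+4nV(m).
\end{aligned}$$

The last step uses $\Delta_m\ge-2V(m)$. Bounding each $\Delta_\tau$ by (1) and subtracting $\bar\Lambda_m$ gives

$$\bar\Lambda_m\le\sum_{\tau\le m}\Big(\langle\nabla_\tau,\hat z_\tau-u\rangle-\tfrac\lambda2\|x_\tau-u\|^2\Big)+4nV(m).$$

Let $\xi_\tau=g_\tau-\nabla_\tau$ and $\psi_\tau=x_\tau-2z_\tau+u$. Replacing $\nabla_\tau$ by $g_\tau$ on both sides introduces on the right the terms

$$\langle\xi_\tau,x_\tau-2\hat z_\tau+u\rangle\le\langle\xi_\tau,\psi_\tau\rangle+4G\|\hat z_\tau-z_\tau\|.$$

Apply (4) with $u_\tau=u$, the second part of (3), and $\|\psi_\tau\|^2\le5(\|z_\tau-x_\tau\|^2+\|u-x_\tau\|^2)$. We obtain

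$$\Lambda_m\le\Gamma(n)+4nV(m)+M_m,\qquad M_m=\sum_{\tau\le m}\Big(\langle\xi_\tau,\psi_\tau\rangle-\tfrac\lambda{20}\|\psi_\tau\|^2\Big).$$

The vector $\psi_\tau$ is determined before $g_\tau$ is drawn, and $|\langle g_\tau,\psi_\tau\rangle|\le G\|\psi_\tau\|$. By Hoeffding's lemma, for any $\theta>0$, the process

$$\exp\sum_{\tau\le m}\Big(\theta\langle\xi_\tau,\psi_\tau\rangle-\tfrac12\theta^2G^2\|\psi_\tau\|^2\Big),$$

stopped at the end of the phase, is a supermartingale. By Ville's inequality, with probability at least $1-e^{-2}$, for all $m$,

$$\sum_{\tau\le m}\langle\xi_\tau,\psi_\tau\rangle\le\frac{\theta G^2}2\sum_{\tau\le m}\|\psi_\tau\|^2+\frac2\theta.$$

If $\lambda=0$, take $\theta=1/(2GR\sqrt n)$ and use $\|\psi_\tau\|\le4R$ to get $M_m\le8GR\sqrt n$. If $\lambda>0$, take $\theta=\lambda/(10G^2)$ to get $M_m\le20G^2/\lambda$. In both cases, $M_m\le\rho(n)\le\Gamma(n)$. ∎

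### Proof of Lemma 3

The planned length walks on the powers of two. Between two alarm-free phases of planned length $n$, there is an alarm at planned length $2n$. Conversely, each alarm at planned length $2n$ is preceded by its own completed phase of length $n$. Since $\Gamma$ is nondecreasing,

$$Z\le\sum_{i:\,2^i\le T}\Gamma(2^i)+2\sum_{\text{alarms}}\Gamma(n),\qquad\sum_{\text{alarms}}n\le2T.\tag{9}$$

Call an alarm in round $m$ of a phase *true* if $V(m)>\Gamma(n)/(4n)$, and *false* otherwise. By Lemma 2, each phase ends in a false alarm with conditional probability at most $e^{-2}$. Its planned length is known when it starts, so $\mathbb E\sum_{\text{false}}\Gamma(n)\le e^{-2}\,\mathbb EZ$. As $Z$ is bounded and $2e^{-2}<1/2$, (9) gives

$$\mathbb EZ\le O\big(c_0\ln(eT)+c_1\sqrt T\big)+4\,\mathbb E\sum_{\text{true}}\Gamma(n).$$

The phases are disjoint, so $\sum_{\text{true}}(c_0/n+c_1/\sqrt n)\le4V_T$. By (9) and the inequalities of Cauchy–Schwarz and Hölder,

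$$\sum_{\text{true}}c_0\le\Big(c_0\sum_{\text{true}}n\Big)^{1/2}\Big(\sum_{\text{true}}\frac{c_0}n\Big)^{1/2}\le\sqrt{8c_0TV_T},$$

$$\sum_{\text{true}}c_1\sqrt n\le\Big(c_1\sum_{\text{true}}n\Big)^{2/3}\Big(\sum_{\text{true}}\frac{c_1}{\sqrt n}\Big)^{1/3}\le(16c_1^2T^2V_T)^{1/3}.$$

There are at most $S_T$ true alarms, so the last sum is also at most $c_1\sqrt{2S_TT}$. ∎

### Proof of Lemma 4

Here $r=3/\kappa\le1/4$. Set

$$\sigma=4r\epsilon^3,\qquad\delta=\frac{r\epsilon}4\le\frac\epsilon{16},\qquad\zeta=\min\Big\{\frac{r\epsilon^2}6,\frac\delta{5(N+1)}\Big\}.$$

**The set.** Fix a unit vector $e_*$. Let $e_{j,i}$, for $1\le j\le J$ and $0\le i\le N$, be a uniformly random orthonormal family in $e_*^\perp$. For $1\le i\le N$, define

$$\mu_{j,i}=e_*+\epsilon e_{j,0}+\epsilon^2\sum_{l=1}^ie_{j,l},\qquad v_{j,i}=\mu_{j,i}-e_{j,i},\qquad v_{j,N+1}=\mu_{j,N}.$$

Since $N\epsilon^4\le1$, all $v_{j,i}$ have norm at most 2. List the following balls in order: first $r\mathbb B$, then $e_*+\delta\mathbb B$, and then

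$$v_{j,i}+\delta\Big(1-\frac i{N+1}\Big)\mathbb B,\qquad1\le j\le J,\quad1\le i\le N+1,$$

in lexicographic order. Let $\mathcal K\subseteq3\mathbb B$ be their convex hull.

For $0\le k\le N$, let $\mathcal K_{j,k}$ be the hull of the balls that precede the one centered at $v_{j,k+1}$. On each of these sets, the LOO returns the maximizer from the first ball that attains the maximum. It returns $0$ for the zero query.

**The losses.** Let $h_{j,0}=-e_{j,0}$ and $h_{j,i}=(1-\epsilon^2)h_{j,i-1}-\epsilon e_{j,i}$ for $1\le i\le N$. Induction on $i$ gives $\|h_{j,i}\|\le1$, and $\langle h_{j,i},\mu_{j,l}\rangle=-\epsilon$ for $l\ge i$. Consequently,

$$\langle h_{j,i},v_{j,l}\rangle=\begin{cases}0,&l\le i,\\-\epsilon,&l>i.\end{cases}\tag{10}$$

Also, $h_{j,i}$ is orthogonal to $e_*$ and to every $v_{j',l}$ with $j'\ne j$.

Split time into $J$ epochs of $\gamma$ rounds, the last possibly shorter. If $t$ is the $s$-th round of epoch $j$, put $k_t=Bs$. Let $p_t=0$ if $N\epsilon^2\le\kappa/96$, and $p_t=k_t$ otherwise. In both cases,

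$$0\le\sigma(k_t-p_t)\le\epsilon/8.\tag{11}$$

With $\phi(x)=1-\langle e_*,x\rangle-\epsilon$, define

$$F_t(x)=\max\Big\{\phi(x),\ \max_{0\le i\le N}\big(\langle h_{j,i},x\rangle-\sigma(i-p_t)_+\big)\Big\},\qquad f_t(x)=F_t(x)+\tfrac\lambda2\|x-e_*\|^2.$$

We call the term indexed by $i$ *piece* $i$. The subgradient returned is computed from the first maximizing term, and has norm at most $1+4\lambda\le5$.

Every $x\in\mathcal K$ can be written as $x=\beta b+(1-\beta)y+b'$. Here $\beta\in[0,1]$, $\|b\|\le r$, $\|b'\|\le\delta$, and $y$ is a convex combination of the centers other than the origin. By (10),

$$\phi(x)\ge\tfrac34\beta-\delta-\epsilon,\qquad\langle h_{j,i},x\rangle-\phi(x)\le\epsilon+2\delta-\tfrac12\beta.\tag{12}$$

So $\phi\le F_t\le\phi+2\epsilon$ on $\mathcal K$, and each change of epoch contributes at most $2\epsilon$ to the variation. Within an epoch, consecutive losses differ by at most $\sigma|p_{t+1}-p_t|$. Hence $V_T\le2\epsilon(J-1)+U\le V$. These losses thus define an instance on $\mathcal K$, and also on every $\mathcal K_{j,k}$.

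**The cost of playing in $\mathcal K_{j,k_t}$.** In epoch $j$, take $u_t=v_{j,N+1}$. By (10),

$$f_t(u_t)=-\epsilon+\tfrac\lambda2(\epsilon^2+N\epsilon^4)\le-\tfrac78\epsilon.$$

If $x\in\mathcal K_{j,k}$, we can choose its representation using only the centers of that set. Then (10) gives

$$|\langle h_{j,i},x\rangle|\le\beta r+\delta\qquad\text{for all }i\ge k.\tag{13}$$

For $x\in\mathcal K_{j,k_t}$, average $\phi$ and piece $k_t$, and use (11)–(13). This gives $F_t(x)\ge-\epsilon/2-\delta-\epsilon/16\ge-5\epsilon/8$. On all of $\mathcal K$, (12) gives $F_t\ge-17\epsilon/16$. Therefore

$$f_t(x)-f_t(u_t)\ge\begin{cases}\epsilon/4,&x\in\mathcal K_{j,k_t},\\-3\epsilon/16,&x\in\mathcal K.\end{cases}\tag{14}$$

**What the oracles reveal.** In *state* $(j,k)$, the vectors $e_{j,0},\dots,e_{j,k}$ and all vectors of earlier epochs are *revealed*. The others are *hidden*. Call $\omega$ *blind* if its projection onto the span of the hidden vectors has norm at most $\zeta\|\omega\|$. We prove two claims about state $(j,k)$.

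*Claim (a). If $k<N$, a blind LOO query has the same answer on $\mathcal K_{j,k+1}$, on every later set $\mathcal K_{j',k'}$, and on $\mathcal K$.*

Let $\omega\ne0$. Compare the ball at $v_{j,i}$, for $i>k+1$, with the ball at $v_{j,k+1}$. Compare each ball of a later epoch with the ball at $e_*$. In each comparison, the centers differ by a vector in the hidden span of norm at most 4, and the later radius is smaller by at least $\delta/(N+1)>4\zeta$. So the later ball has a strictly smaller maximum, which proves (a).

*Claim (b). If $k=k_t$ and $x\in\mathcal K_{j,k}$ is blind, then no piece $i>k$ attains the maximum in $F_t(x)$.*

Suppose that piece $i>k$ attains it. Then (12) gives $\beta\le2\epsilon+4\delta\le3\epsilon$. By (13) and blindness,

$$\langle h_{j,i}-h_{j,i-1},x\rangle=-\epsilon^2\langle h_{j,i-1},x\rangle-\epsilon\langle e_{j,i},x\rangle\le\epsilon^2(3\epsilon r+\delta)+3\epsilon\zeta<\sigma.$$

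Since $i-1\ge p_t$, piece $i-1$ is strictly larger than piece $i$. This contradiction proves (b).

**The reference run.** We may assume that the learner makes exactly $B$ calls per round. Define a reference run in which epoch $j$ starts in state $(j,0)$. A call in state $(j,k)$ is answered by the LOO of $\mathcal K_{j,k+1}$, and the state becomes $(j,k+1)$. The decision $x_t$ is then made in state $(j,k_t)$. Its feedback is computed from $f_t$ with the pieces $i>k_t$ deleted.

In this run, each query and decision is a function of the learner's random seed and the vectors revealed so far. Given these, the hidden vectors are a uniform orthonormal family in the orthogonal complement of $e_*$ and the revealed vectors. Let $D=J(N+1)$. By Markov's inequality, each query or decision fails to be blind with probability at most $D/((d-D-1)\zeta^2)$. So for large $d$, all $(B+1)T$ of them are blind with probability at least $3/4$. Call this event $\Omega_0$.

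Now run the learner with the same seed and the true losses on $\mathcal K$ and on every $\mathcal K_{j,k}$. These are finitely many instances for each choice of the orthonormal family. By Fubini's theorem, almost surely all of these runs are feasible.

On $\Omega_0$, we claim that whenever the reference run is in state $(j,k)$, its history agrees with the runs on $\mathcal K_{j,k}$, on all later sets, and on $\mathcal K$. This follows by induction on the interactions.

- At an LOO call, Claim (a) preserves the agreement in the next state.
- At a decision, the run on $\mathcal K_{j,k_t}$ plays the same $x_t$, so $x_t\in\mathcal K_{j,k_t}$. By Claim (b), the true feedback equals the reference feedback.
- A change of epoch only removes sets from the comparison.

Thus, almost surely on $\Omega_0$, the run on $\mathcal K$ has $x_t\in\mathcal K_{j,k_t}$ in every round. By (14), its expected regret is at least

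$$\Big(\frac34\cdot\frac14-\frac14\cdot\frac3{16}\Big)\epsilon T\ge\frac{\epsilon T}8.$$

Some fixed orthonormal family attains this bound. ∎

## Conclusion

On sets with a known inner ball and bounded $\kappa$, one linear optimization and one noisy subgradient per round give the minimax expected dynamic regret for nonsmooth convex losses, without knowledge of their variation. For larger $\kappa$, Theorem 3 gives the dimension-free cost of the linear oracle up to constants. It does so for dynamic regret for all $\kappa\ge1$, and for static regret for $\kappa\ge12$.

Our upper bounds on very thin sets, and the static bound for $B>\kappa$, use a known variation budget. The strongly convex lower bound covers only the range in Theorem 4. We have not evaluated the algorithm experimentally.
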